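# Sharp conditions for the convergence of Toland's critical points of sequences of D.C. functions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $(g_n)_n$ and $(h_n)_n$ be sequences of proper, lsc, convex functions on a Banach space, converging to $g$ and $h$. We give a condition on the convex envelope of $\min(g_n,h_n)$ under which a limit of Toland's critical points of $g_n-h_n$ is critical for $g-h$. It covers strong limits under epi-convergence and weak limits under Mosco-convergence. At a non-critical point it is also necessary, if the conclusion is required for all smaller sequences with the same limits. For Mosco-convergence in reflexive spaces, we determine exactly the limits of almost critical points lying in the closures of both domains. Finally, we consider all pairs $(g,h)$ in finite dimension, and a class of pairs and approximations in Hilbert spaces. After almost every perturbation of $g$ in a finite-dimensional family, no coercivity is needed for limits in these closures, and conversely every critical point is a limit of critical points.

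**Keywords:** D.C. functions, Toland's critical point, epi-convergence, Mosco-convergence, generic stability, proximal algorithm, semilinear elliptic problem.

## 1. Introduction

This paper deals with the passage to the limit in critical points, in the sense of Toland (1978), of D.C. functions $g_n-h_n$. Its starting point is Theorem 4.5 of Yassine, Alaa and Elhilali Alaoui (2001). That theorem assumes that the space is reflexive, that $g_n$ and $h_n$ Mosco-converge to $g$ and $h$, that $\inf h_n=0$, and that the conjugates $h_n^*$ are strongly diagonal-coercive. It concludes that every strong limit of critical points of $g_n-h_n$ is critical for $g-h$. The coercivity hypothesis forces $h$ to be finite everywhere, and the theorem does not say which critical points of $g-h$ are reached.

Section 2 collects the tools. In Section 3, we replace this hypothesis by local conditions bearing jointly on $g_n$ and $h_n$. Section 4 contains the three main results.

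- Theorem 4.1 holds in every Banach space, without normalization. It treats strong limits under epi-convergence and weak limits under Mosco-convergence. Its hypothesis is the weakest possible among those which, like the one above, are inherited by smaller sequences with the same limits.
- Theorem 4.4 computes, for given Mosco-convergent sequences on a reflexive space, all limits of almost critical points in $\overline{\operatorname{dom}}\,g\cap\overline{\operatorname{dom}}\,h$.
- Theorem 4.7 removes the coercivity hypothesis for limits in this set and proves the converse statement, with a rate, for almost every member of a finite-dimensional family of perturbations of $g$. In finite dimension it applies to all pairs and all epi-convergent approximations. In infinite-dimensional Hilbert spaces it needs a structural assumption, which cannot simply be dropped (Corollary 4.3).

Sections 5 and 6 give consequences for a proximal algorithm and for semilinear elliptic problems.

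## 2. Preliminary results

Throughout, $X\ne\{0\}$ is a real Banach space and $\Gamma_0(X)$ is the set of proper, lower semi-continuous (lsc), convex functions on $X$. We write $B(u,r)$ for a closed ball, $\delta_C$ for an indicator function and $\operatorname{core}C$ for the algebraic interior of $C$. The letter $\tau$ stands for the strong topology $s$ or the weak topology $w$. Plain arrows denote strong convergence.

**DEFINITION 2.1** *Let $g,h,\varphi,\varphi_n\in\Gamma_0(X)$.*

1. *The set of critical points of $g-h$ is $\operatorname{Crit}(g,h)=\{u:\partial g(u)\cap\partial h(u)\ne\emptyset\}$.*
2. *We write $\varphi_n\xrightarrow{\tau}\varphi$ if two conditions hold. First, $\liminf_n\varphi_n(x_n)\ge\varphi(x)$ whenever $x_n\xrightarrow{\tau}x$. Second, every $x$ has a recovery sequence, that is, $x_n\to x$ with $\varphi_n(x_n)\to\varphi(x)$.*
3. *A point $u$ is a $\tau$-limit point of sets $C_n$ if, along a subsequence, there are $u_n\in C_n$ with $u_n\xrightarrow{\tau}u$.*

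For $\tau=s$ this is epi-convergence. For $\tau=w$ it is Mosco-convergence, which implies epi-convergence. Both pass to subsequences, which we do not relabel. We use the following classical facts.

**THEOREM 2.2**

1. (Attouch, 1984) *Let $X$ be reflexive and $\varphi_n\xrightarrow{w}\varphi$. If $p\in\partial\varphi(x)$, there are $p_n\in\partial\varphi_n(x_n)$ with $x_n\to x$ and $p_n\to p$. If $X$ is a Hilbert space, the maps $\operatorname{prox}_{\varphi_n}=(I+\partial\varphi_n)^{-1}$ converge pointwise to $\operatorname{prox}_\varphi$.*
2. (Brøndsted and Rockafellar, 1965) *Let $\varphi\in\Gamma_0(X)$, $p_0\in X^*$ and $\varepsilon,\eta>0$. If $x$ minimizes $\varphi-p_0$ up to $\varepsilon$, there is $p\in\partial\varphi(x')$ with $\|x'-x\|\le\eta$ and $\|p-p_0\|\le\varepsilon/\eta$.*

**LEMMA 2.3** *If $\varphi_n\xrightarrow{\tau}\varphi$, there is $c>0$ such that $\varphi_n\ge-c(1+\|\cdot\|)$ for all $n$.*

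**Proof.** Take $x\in\operatorname{dom}\varphi$ and a recovery sequence $(x_n)_n$. There is $r>0$ such that, for large $n$, we have $\varphi_n\ge\varphi(x)-1$ on $B(x_n,r)$ and $\varphi_n(x_n)\le\varphi(x)+1$. Convexity along the segment $[x_n,y]$ gives $\varphi_n(y)\ge\varphi(x)-1-2\|y-x_n\|/r$ for every $y$. Each of the finitely many remaining functions has a continuous affine minorant. ■

**LEMMA 2.4** *Let $\varphi_n\xrightarrow{\tau}\varphi$ and $u_n\xrightarrow{\tau}u$, and let $p_n\in\partial\varphi_n(u_n)$ be bounded. Then $\varphi(u)<+\infty$. If moreover $\langle p_n,u_n-u\rangle\to0$, then $\varphi_n(u_n)\to\varphi(u)$ and every weak\* cluster point of $(p_n)_n$ belongs to $\partial\varphi(u)$.*

**Proof.** For $x\in\operatorname{dom}\varphi$ with recovery sequence $(x_n)_n$, the subgradient inequality reads
$$\varphi_n(u_n)+\langle p_n,x-u\rangle\le\varphi_n(x_n)+\langle p_n,u_n-u\rangle+\langle p_n,x-x_n\rangle .$$
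Hence $\varphi_n(u_n)$ is bounded from above, and $\varphi(u)<+\infty$. Under the additional hypothesis, the right-hand side tends to $\varphi(x)$. The choice $x=u$ gives $\varphi_n(u_n)\to\varphi(u)$. For general $x$ we then get $\limsup_n\langle p_n,x-u\rangle\le\varphi(x)-\varphi(u)$, which proves the last claim. ■

The next lemma lowers a sequence at prescribed points without changing its limit.

**LEMMA 2.5** *Let $\varphi_n\xrightarrow{\tau}\varphi$ and $z_n\xrightarrow{\tau}u$. Let real numbers $\alpha_n$ tend to $\alpha$, where $\alpha=+\infty$ or $\alpha>\varphi(u)$. Then there are $\hat\varphi_n\in\Gamma_0(X)$ such that $\hat\varphi_n\le\varphi_n$, $\hat\varphi_n\xrightarrow{\tau}\varphi$, and $\hat\varphi_n(z_n)\le\alpha_n$ for large $n$.*

**Proof.** Since $\hat\varphi_n\le\varphi_n$ in both constructions below, convergence follows from the lower limit inequality alone.

Suppose $\alpha<+\infty$. Take a recovery sequence $(x_n)_n$ at $u$ and put
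$$\hat\varphi_n(x)=\min_{0\le t\le1}\varphi_n\big(x+t(x_n-z_n)\big).$$
This function is in $\Gamma_0(X)$, and $\hat\varphi_n(z_n)\le\varphi_n(x_n)\le\alpha_n$ for large $n$. The lower limit inequality holds because $t_n(x_n-z_n)\xrightarrow{\tau}0$ for all choices of $t_n\in[0,1]$.

Suppose $\alpha=+\infty$. For large $n$, we have $L_n=\sqrt{\alpha_n}>c$, with $c$ as in Lemma 2.3, and we put
$$\hat\varphi_n(x)=\inf_v\{\varphi_n(v)+L_n\|x-v\|\}.$$
This function is finite, convex and Lipschitz. Taking $v$ along a recovery sequence at a point of $\operatorname{dom}\varphi$ gives $\hat\varphi_n(z_n)\le O(L_n)$, so that $\hat\varphi_n(z_n)\le\alpha_n$ for large $n$. Let $y_n\xrightarrow{\tau}y$ with $\hat\varphi_n(y_n)$ bounded from above, and let $v_n$ attain the infimum at $y_n$ up to $1/n$. By Lemma 2.3, $(L_n-c)\|y_n-v_n\|$ is bounded. Thus $v_n\xrightarrow{\tau}y$ and $\varphi(y)\le\liminf_n\varphi_n(v_n)\le\liminf_n\hat\varphi_n(y_n)$. ■

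## 3. Coercivity

From now on, all these functions belong to $\Gamma_0(X)$ and
$$g_n\xrightarrow{\tau}g,\qquad h_n\xrightarrow{\tau}h.$$
The hypothesis of Yassine et al. (2001) is that $h_n^*(p_n)/\|p_n\|\to+\infty$ whenever $\|p_n\|\to+\infty$. We shall need much less, and only from the larger of the two conjugates.

Let $k_n$ be the supremum of the continuous affine functions lying below both $g_n$ and $h_n$, with $k_n\equiv-\infty$ if there are none. Then $k_n$ is convex and lsc, and $k_n^*=\max(g_n^*,h_n^*)$.

**DEFINITION 3.1**

1. *Condition $(Q_\tau)$ holds at $u$ if, for every sequence $z_n\xrightarrow{\tau}u$,*
$$\limsup_n k_n(z_n)<1+\max\{g(u),h(u)\}.\tag{1}$$
*The right-hand side may be $+\infty$.*
2. *For positive integers $M$, we put*
$$K_n(M)=\overline{\operatorname{co}}\,\{x:\|x\|\le M,\ \min(g_n(x),h_n(x))\le M\},$$
$$K=\bigcup_M\bigcap_{n\ge M}K_n(M),\qquad W=\operatorname{core}K.$$

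Condition $(Q_\tau)$ passes to subsequences, as one sees by completing a subsequence of points with terms equal to $u$. It will govern critical points, while $W$ will govern almost critical points.

We use a standard consequence of Baire's theorem: *if $(F_M)_M$ is an increasing sequence of closed convex sets and $u\in\operatorname{core}\bigcup_MF_M$, then $u\in\operatorname{int}F_M$ for some $M$.* Indeed, the integer multiples of the sets $(F_M-u)\cap(u-F_M)$ cover $X$. One of these symmetric convex sets thus has an interior point, and is a neighbourhood of $0$.

**PROPOSITION 3.2** *The following properties are equivalent.*

1. *$(Q_s)$ holds at $u$.*
2. *There are $r,M>0$ such that $k_n\le M$ on $B(u,r)$ for all $n\ge M$.*
3. *There are $r,M>0$ such that $\max(g_n^*(p),h_n^*(p))\ge\langle p,u\rangle+r\|p\|-M$ for all $p\in X^*$ and $n\ge M$.*
4. *$u\in\operatorname{core}\{x:\limsup_nk_n(x)<+\infty\}$.*

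**Proof.** Properties 2 and 3 are conjugate to each other. Clearly 2 implies 4, and the converse follows from Baire's theorem with $F_M=\{x:k_n(x)\le M\ \text{for all }n\ge M\}$.

If 2 fails, there are $n_1<n_2<\dots$ and $z_{n_i}\in B(u,1/i)$ with $k_{n_i}(z_{n_i})>i$, so that 1 fails.

Assume 2 and let $z_n\to u$. If $g(u)=+\infty$, then (1) is clear. Otherwise, take a recovery sequence $(x_n)_n$ for $g$ at $u$ and $\theta\in(0,1)$. Writing $z_n=(1-\theta)x_n+\theta y_n$, we have $y_n\to u$. Hence $\limsup_nk_n(z_n)\le(1-\theta)g(u)+\theta M$, and (1) follows for small $\theta$. ■

**PROPOSITION 3.3**

1. *$u\in W$ if and only if there are $r,M>0$ with $B(u,r)\subset K_n(M)$ for all $n\ge M$. In this case $(Q_s)$ holds at $u$.*
2. *If $(h_n^*)_n$ is strongly diagonal-coercive, then $h$ is finite and $W=X$.*
3. *If $g_n\le g$ and $h_n\le h$ for all $n$, then $W\supset\operatorname{core}\operatorname{co}(\operatorname{dom}g\cup\operatorname{dom}h)$.*
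4. *If $\dim X<\infty$, then $W=\operatorname{int}\operatorname{co}(\operatorname{dom}g\cup\operatorname{dom}h)$.*

**Proof.** 1. Apply Baire's theorem to $F_M=\bigcap_{n\ge M}K_n(M)$, and note that $k_n\le M$ on $K_n(M)$.

2. Suppose $h_n(x)\to+\infty$ along a subsequence, and choose $p_n$ with $\langle p_n,x\rangle-h_n^*(p_n)\to+\infty$. If $(y_n)_n$ is a recovery sequence at a point of $\operatorname{dom}h$, this quantity is at most $\langle p_n,x-y_n\rangle+h_n(y_n)$. Hence $\|p_n\|\to+\infty$, while $h_n^*(p_n)\le\|x\|\,\|p_n\|$ for large $n$. This contradicts the hypothesis. So $\limsup_nh_n(x)<+\infty$ for every $x$, which gives $h(x)<+\infty$ and $x\in K$.

3. The set $K$ is convex and contains both domains.

4. Let $u$ be interior to the convex hull of the domains. It is then interior to the convex hull of finitely many of their points. Replacing these points by recovery sequences shows that $K_n(M)$ contains a fixed ball around $u$ for large $M$ and $n$.

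Conversely, let $z\in K_n(M)$ for all $n\ge M$. By Carathéodory's theorem, $z$ is a convex combination of $\dim X+1$ points of the compact set generating $K_n(M)$. Along a subsequence, the coefficients and the points converge, and the limits of the points lie in $\operatorname{dom}g\cup\operatorname{dom}h$. Thus $K\subset\operatorname{co}(\operatorname{dom}g\cup\operatorname{dom}h)$. ■

**REMARK 3.4** Condition $(Q_s)$ is strictly weaker than $u\in W$. Let $g_n$ and $h_n$ be the indicator functions of two distinct lines through $0\in\mathbf R^2$ with the same limit. Then $k_n=0$ and $W=\emptyset$.

Condition $(Q_w)$ holds at $u$ if, for instance, $h_n(z_n)\to h(u)<+\infty$ whenever $z_n\rightharpoonup u$. Strong diagonal-coercivity does not suffice for weak limits. In $\ell^2$, every unit vector is critical for $\frac14\|\cdot\|^4-\frac12\|\cdot\|^2$, but the vectors of norm $\frac12$ are not.

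## 4. Critical points of sequences of D.C. functions

Among earlier works, Li and Cui (2023) study the outer limits of $\partial g_n-\partial h_n$ in $\mathbf R^d$. Correa, Pérez-Aros and Santander (2025, Theorem 5.7) prove the norm–weak\* graph convergence of the subdifferentials of one epi-convergent sequence with equi-coercive conjugates, in weakly compactly generated spaces. In finite dimension, the sufficiency of the condition $u\in\operatorname{int}\operatorname{co}(\operatorname{dom}g\cup\operatorname{dom}h)$ is a routine instance of the horizon arguments of Rockafellar and Wets (1998), and we do not claim it as new. Our concern is with conditions that are joint, valid in every Banach space, and necessary.

A *lower pair* is a pair of sequences in $\Gamma_0(X)$ such that
$$\tilde g_n\le g_n,\qquad\tilde h_n\le h_n,\qquad\tilde g_n\xrightarrow{\tau}g,\qquad\tilde h_n\xrightarrow{\tau}h.$$
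Strong diagonal-coercivity of $(h_n^*)_n$ is inherited by lower pairs, and so is $(Q_\tau)$.

**THEOREM 4.1** *Let $X$ be any Banach space, $\tau\in\{s,w\}$ and $u\in X$.*

1. *Assume $(Q_\tau)$ at $u$. If, along a subsequence, $u_n\in\operatorname{Crit}(g_n,h_n)$ and $u_n\xrightarrow{\tau}u$, then $u\in\operatorname{Crit}(g,h)$. Moreover, $g_n(u_n)\to g(u)$ and $h_n(u_n)\to h(u)$ along this subsequence.*
2. *Assume that a sequence $z_n\xrightarrow{\tau}u$ violates (1). Then there is a lower pair such that $z_n\in\operatorname{Crit}(\tilde g_n,\tilde h_n)$ for infinitely many $n$.*

*Consequently, a point $u\notin\operatorname{Crit}(g,h)$ satisfies $(Q_\tau)$ if and only if there is no lower pair for which it is a $\tau$-limit point of the sets $\operatorname{Crit}(\tilde g_n,\tilde h_n)$.*

**Proof.** Put $m=\max\{g(u),h(u)\}$.

1. Take $p_n\in\partial g_n(u_n)\cap\partial h_n(u_n)$. Since $(u_n)_n$ is bounded, Lemma 2.3 gives a real lower bound $\gamma$ for all $g_n(u_n)$ and $h_n(u_n)$. Therefore
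$$\gamma+\langle p_n,z-u_n\rangle\le k_n(z),\qquad z\in X.\tag{2}$$
Suppose $\|p_n\|\to+\infty$ along a subsequence. Choose unit vectors $e_n$ with $\langle p_n,e_n\rangle\ge\|p_n\|/2$, and put $z_n=u_n+\|p_n\|^{-1/2}e_n$. Then $z_n\xrightarrow{\tau}u$, and $k_n(z_n)\to+\infty$ by (2). This contradicts (1). So $(p_n)_n$ is bounded, and $m<+\infty$ by Lemma 2.4.

For $t\in\mathbf R$, apply (1) and (2) to $z_n=u_n+t(u_n-u)$. We obtain
$$\limsup_n\,t\langle p_n,u_n-u\rangle\le1+m-\gamma .$$
As $t$ is arbitrary, $\langle p_n,u_n-u\rangle\to0$. The bounded sequence $(p_n)_n$ has a weak\* cluster point, and Lemma 2.4, applied to $(g_n)_n$ and to $(h_n)_n$, gives all the conclusions.

2. Along a subsequence, $k_n(z_n)\to\alpha\ge1+m$, where $\alpha$ may be infinite. Choose continuous affine functions $a_n\le\min(g_n,h_n)$ with $\alpha_n=a_n(z_n)\to\alpha$. Let $\hat g_n$ and $\hat h_n$ be given by Lemma 2.5, and put
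$$\tilde g_n=\max(\hat g_n,a_n),\qquad\tilde h_n=\max(\hat h_n,a_n).$$
For the indices outside the subsequence, keep $g_n$ and $h_n$. Since $\hat g_n\le\tilde g_n\le g_n$ and $\hat h_n\le\tilde h_n\le h_n$, this is a lower pair. For large $n$ in the subsequence, $a_n$ is a minorant of $\tilde g_n$ and $\tilde h_n$ which touches both at $z_n$. Its slope is a common subgradient at $z_n$.

The last assertion follows from 2, and from 1 applied to lower pairs. ■

**REMARK 4.2** By Proposition 3.3, Theorem 4.1 contains Theorem 4.5 of Yassine et al. (2001). Normalization would not change the necessity part, since the construction gives $\inf\tilde h_n=0$ when $\inf h_n=0$. Theorem 4.6 of that paper rests on a hypothesis about $h_n^*-g_n^*$, and is not a special case of our result.

We can now say exactly what the limit pair alone guarantees. Let $\mathcal L(g,h)$ be the set of all strong limit points of $\operatorname{Crit}(g_n,h_n)$, over all sequences Mosco-converging to $g$ and $h$.

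**COROLLARY 4.3** *If $\dim X<\infty$, then*
$$\mathcal L(g,h)=\operatorname{Crit}(g,h)\cup\big(X\setminus\operatorname{int}\operatorname{co}(\operatorname{dom}g\cup\operatorname{dom}h)\big).$$
*If $X$ is reflexive and infinite-dimensional, then $\mathcal L(g,h)=X$ for every pair $(g,h)$.*

**Proof.** Let $\dim X<\infty$. The inclusion $\subset$ follows from Theorem 4.1 and Proposition 3.3. Constant sequences show that $\operatorname{Crit}(g,h)\subset\mathcal L(g,h)$. If $u$ is not interior to the convex hull of the domains, there is $e\neq0$ with $\langle e,\cdot-u\rangle\le0$ on both domains. For large $n$, the functions $g_n=g+\delta_{B(0,n)}$ and $h_n=h+\delta_{B(0,n)}$ are proper and bounded from below. Hence $k_n=+\infty$ on the half-space $\langle e,\cdot-u\rangle>0$. A sequence $z_n\to u$ in this half-space violates (1), and Theorem 4.1 gives $u\in\mathcal L(g,h)$.

Let $X$ be reflexive and infinite-dimensional. Take unit vectors $e_n\rightharpoonup0$, with norming functionals $f_n$. Along a subsequence, $f_n\rightharpoonup f$. The functionals $e_n^*=(f_n-f)/\langle f_n-f,e_n\rangle$, defined for large $n$, satisfy $e_n^*\rightharpoonup0$ and $\langle e_n^*,e_n\rangle=1$. Put
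$$g_n(x)=\min_{|t|\le1}g(x+te_n)+\delta_{B(0,n)\cap\ker e_n^*}(x),$$
and define $h_n$ likewise. The lower limit inequality for weakly convergent sequences follows from the weak lower semi-continuity of $g$. The points $x-\langle e_n^*,x\rangle e_n$ form a recovery sequence at $x$. Thus $g_n\xrightarrow{w}g$ and $h_n\xrightarrow{w}h$. These functions are bounded from below, so $k_n=+\infty$ outside $\ker e_n^*$. Given $u$, choose $z_n\to u$ with $z_n\notin\ker e_n^*$, and apply Theorem 4.1 with $\tau=w$. ■

We next keep the sequences fixed and allow a small relative error. Let $\Lambda$ be the set of *limits of almost critical points*, that is, of points $u$ such that, along a subsequence, there are
$$p_n\in\partial g_n(u_n),\quad q_n\in\partial h_n(v_n),\quad u_n\to u,\quad v_n\to u,\quad\frac{\|p_n-q_n\|}{1+\|p_n\|}\to0.\tag{3}$$
We put $D=\overline{\operatorname{dom}}\,g\cap\overline{\operatorname{dom}}\,h$.

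**THEOREM 4.4** *Let $X$ be any Banach space and let $(g_n)_n$, $(h_n)_n$ epi-converge to $g$, $h$.*

1. *If $u\in W$ and (3) holds, then $(p_n)_n$ is bounded and $u\in\operatorname{Crit}(g,h)$.*
2. *If $u\in D\setminus W$, then (3) holds for some sequences with $\|p_n\|\to+\infty$. Moreover, there are continuous affine bijections $A_n$ of $X$, tending to the identity uniformly on bounded sets, such that $u$ is a strong limit point of $\operatorname{Crit}(g_n\circ A_n,h_n)$.*
3. *If $X$ is reflexive and both sequences Mosco-converge, then*
$$\Lambda\cap D=\operatorname{Crit}(g,h)\cup(D\setminus W).$$

**Proof.** 1. Let $B(u,r)\subset K_n(M)$ for $n\ge M$, and let $\gamma$ be a lower bound for all $g_n(u_n)$ and $h_n(v_n)$. A point $x$ of the set generating $K_n(M)$ satisfies $\|x\|\le M$, and either $\langle p_n,x-u_n\rangle\le M-\gamma$ or $\langle q_n,x-v_n\rangle\le M-\gamma$. In both cases, (3) gives
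$$\langle p_n,x-u\rangle\le M-\gamma+\varepsilon_n(1+\|p_n\|),$$
where $\varepsilon_n\to0$ does not depend on $x$. This inequality extends to $K_n(M)$, so its right-hand side bounds $r\|p_n\|$. Thus $(p_n)_n$ is bounded and $p_n-q_n\to0$. The two sequences have a common weak\* cluster point, and Lemma 2.4 applies.

2. Fix $\eta\in(0,1/4)$ and put $r=\eta^2$. Choose $x\in\operatorname{dom}g$ and $y\in\operatorname{dom}h$ at distance less than $r$ from $u$, with recovery sequences $(x_n)_n$ and $(y_n)_n$. Let $\gamma\ge0$ be such that $g_n,h_n\ge-\gamma$ on $B(u,1)$ for all $n$. Take an integer $M$ with
$$M\ge\max\{\|u\|+1,\,1/\eta\},\qquad Mr\ge\gamma+1+\max\{g(x),h(y)\}.$$
Since $u\notin W$ and $K_n(M)$ increases with $M$, there are arbitrarily large $n$ with $B(u,r)\not\subset K_n(M)$. Take one for which $x_n,y_n\in B(u,r)$, $g_n(x_n)\le g(x)+1$ and $h_n(y_n)\le h(y)+1$. By separation, there is a unit vector $e\in X^*$ with $\langle e,\cdot-u\rangle\le r$ on $K_n(M)$.

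Consider $\psi=g_n-M\langle e,\cdot-u\rangle$ on $B(u,1)$. If $g_n(z)\le M$, then $z\in K_n(M)$ and $\psi(z)\ge-\gamma-Mr$. If $g_n(z)>M$, then $\psi(z)\ge0$. On the other hand, $\psi(x_n)\le2Mr-\gamma$. So $x_n$ minimizes $\psi$ on $B(u,1)$ up to $3M\eta^2$. Theorem 2.2, applied to $g_n+\delta_{B(u,1)}$, gives a point $u_n$ and a subgradient $p_n$ at $u_n$ with
$$\|u_n-u\|\le\eta+\eta^2<1,\qquad\|p_n-Me\|\le3M\eta .$$
As $u_n$ is interior to the ball, $p_n\in\partial g_n(u_n)$. The same argument, with the same $n$ and $e$, gives $q_n\in\partial h_n(v_n)$ with the same bounds. Hence
$$\|p_n\|\ge M/4\ge1/(4\eta),\qquad\|p_n-q_n\|\le6M\eta\le24\eta\|p_n\|.$$
Letting $\eta\to0$, with increasing indices $n$, proves the first claim.

Choose $e_n\in X$ with $\langle p_n,e_n\rangle=1$ and $\|e_n\|\le2/\|p_n\|$, and put
$$T_nz=z+\langle q_n-p_n,z\rangle e_n,\qquad A_nz=u_n+T_n(z-v_n).$$
Then $\|T_n-I\|\to0$, so $T_n$ is invertible for large $n$. Since $A_nv_n=u_n$ and $T_n^*p_n=q_n$, we have $q_n\in\partial(g_n\circ A_n)(v_n)\cap\partial h_n(v_n)$. For all other indices, take $A_n=I$.

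3. Theorem 2.2 gives $\operatorname{Crit}(g,h)\subset\Lambda\cap D$. The rest follows from 1 and 2. ■

We now show that $D\setminus W$ is generically empty. The geometric fact behind this is known: Fu, Pokorný and Rataj (2017) prove a stronger statement by refining the cap covering method of Ewald, Larman and Rogers (1970). We give a short proof, based on the same method, of the case we need.

**LEMMA 4.5** *Let $C,C'\subset\mathbf R^d$ be nonempty, closed and convex. Let $Z(C,C')$ be the set of differences $x-y$ such that some nonzero linear form attains its maximum over $C$ at $x$ and its maximum over $C'$ at $y$. Then $Z(C,C')$ is Lebesgue-null.*

**Proof.** Intersecting with balls of integer radius, we may assume that $C$ and $C'$ are compact. If $P=C+C'$ has empty interior, then $C-C'$ lies in a hyperplane. Otherwise, after translating $C$, we have $0\in\operatorname{int}P$. Fix $\varepsilon\in(0,1/2)$. For each $b\in Z=Z(C,C')$, choose a representation $b=x_b-y_b$ as in the statement, and put
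$$z_b=(1-\varepsilon)(x_b+y_b),\qquad R_b=(P-z_b)\cap(z_b-P).$$
The point $z_b$ is interior to $P$ and lies on the boundary of $(1-\varepsilon)P$. The set $R_b$ is a symmetric convex neighbourhood of $0$.

Take a maximal subset $Z_0\subset Z$ for which the sets $z_a+\frac12R_a$, $a\in Z_0$, are pairwise disjoint. It is countable. Each of these sets lies in $P$, and half of its volume lies beyond a supporting hyperplane of $(1-\varepsilon)P$. Hence
$$\sum_{a\in Z_0}\big|\tfrac12R_a\big|\le2\,|P\setminus(1-\varepsilon)P|\le2d\varepsilon|P|.$$

Let $b\in Z$. By maximality, $z_a+s/2=z_b+t/2$ for some $a\in Z_0$, $s\in R_a$ and $t\in R_b$. Thus $P$ contains the point
$$\tfrac12(z_a-s)+\tfrac12(z_b+t)=\tfrac32z_a-\tfrac12z_b .$$
It also contains $(1-\varepsilon)(x_b+y_a)$ and $(1-\varepsilon)(x_a+y_b)$, which are the two points $\frac12(z_a+z_b)\pm\frac{1-\varepsilon}2(b-a)$. Taking midpoints, we get $z_a\pm\frac{1-\varepsilon}4(b-a)\in P$, and so $b\in a+8R_a$. The outer measure of $Z$ is therefore at most $16^d\cdot2d\varepsilon|P|$. Let $\varepsilon\to0$. ■

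**DEFINITION 4.6** *Let $H$ be a Hilbert space, $E\neq\{0\}$ a finite-dimensional subspace, $\Pi$ the orthogonal projection onto $E$, and $N=I-\Pi$. Fix $\mu,\nu>0$ with $\mu\nu>1$. The class $\mathcal F$ consists of the pairs $(g,h)$ in $\Gamma_0(H)$ for which $g-\frac\mu2\|N\cdot\|^2$ and $h^*-\frac\nu2\|N\cdot\|^2$ are convex. For $b\in E$, we put*
$$g^b(x)=g(x+b)+\langle b,x\rangle,\qquad D^b=\overline{\operatorname{dom}}\,g^b\cap\overline{\operatorname{dom}}\,h.$$

When $H=E=\mathbf R^d$, the class $\mathcal F$ contains every pair, and Mosco-convergence is epi-convergence.

**THEOREM 4.7** *Let $(g,h)\in\mathcal F$. There is a Lebesgue-null set $Z\subset E$ with the following properties. Let $b\in E\setminus Z$, and let $(g_n,h_n)\in\mathcal F$ be any pairs such that $g_n\xrightarrow{w}g^b$ and $h_n\xrightarrow{w}h$.*

1. *The set $W$ of these sequences contains $D^b$. In particular, every strong limit point of $\operatorname{Crit}(g_n,h_n)$ lying in $D^b$ belongs to $\operatorname{Crit}(g^b,h)$.*
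2. *For every $u\in\operatorname{Crit}(g^b,h)$ and all large $n$, there is $u_n\in\operatorname{Crit}(g_n,h_n)$ with $\|u_n-u\|\le\kappa\varepsilon_n$, where*
$$\varepsilon_n=\max_{z\in\Sigma}\big(\|\operatorname{prox}_{g_n}z-\operatorname{prox}_{g^b}z\|+\|\operatorname{prox}_{h_n}z-\operatorname{prox}_hz\|\big)\longrightarrow0 .$$
*The constant $\kappa$ and the compact set $\Sigma$ do not depend on the approximating sequences.*
3. *The set $\operatorname{Crit}(g^b,h)$ has no accumulation point.*

The proof combines Lemma 4.5 with the parametrization of Minty (1962) and a reduction to finite dimension in the manner of Amann (1979). The persistence of a nondegenerate zero is a classical idea; see Brezzi, Rappaz and Raviart (1980) and, for Lipschitz maps, Berry, Ley and Silva (2025).

**Proof.** For any pair in $\mathcal F$, and for $p\in\partial g(x)$, $p'\in\partial g(x')$, $q\in\partial h(y)$, $q'\in\partial h(y')$, we have
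$$\langle p-p',x-x'\rangle\ge\mu\|N(x-x')\|^2,\qquad\langle q-q',y-y'\rangle\ge\nu\|N(q-q')\|^2.\tag{4}$$

*Step 1: proof of 1.* Let $C$ and $C'$ be the closures of $\Pi(\operatorname{dom}g)$ and $\Pi(\operatorname{dom}h)$. The set $Z_1=Z(C,C')\subset E$ is null by Lemma 4.5. Suppose that $u\in D^b\setminus W$. Theorem 4.4 gives (3) with $\|p_n\|\to+\infty$. By Theorem 2.2, there are bounded sequences $(y_n)_n$ and $(q'_n)_n$ with $q_n'\in\partial h_n(y_n)$. By (4),
$$\nu\|N(q_n-q_n')\|^2\le\langle q_n-q_n',v_n-y_n\rangle=O(\|q_n\|).$$
Thus $Nq_n/\|q_n\|\to0$. Along a subsequence, $q_n/\|q_n\|$ and $p_n/\|p_n\|$ therefore converge strongly to the same unit vector $e\in E$.

Let $x\in\operatorname{dom}g^b$ have the recovery sequence $(x_n)_n$. The quantity $\langle p_n,x_n-u_n\rangle\le g_n(x_n)-g_n(u_n)$ is bounded from above, so $\langle e,x-u\rangle\le0$. The same holds for $x\in\operatorname{dom}h$. Hence $\langle e,\cdot\rangle$ attains its maximum over $C$ at $\Pi u+b$, and over $C'$ at $\Pi u$. This means that $b\in Z_1$. So 1 holds for $b\notin Z_1$.

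*Step 2: reduction to $E$.* Put $S=\operatorname{prox}_g+\operatorname{prox}_{h^*}$, a $2$-Lipschitz map. Since $\operatorname{prox}_{h^*}=I-\operatorname{prox}_h$, the fixed points of $S$ are exactly the points $z=u+p$ with $p\in\partial g(u)\cap\partial h(u)$, and then $u=\operatorname{prox}_hz$.

Let $z-z'\in E^\perp$, $x=\operatorname{prox}_gz$ and $x'=\operatorname{prox}_gz'$. By (4),
$$\|z-z'\|\,\|N(x-x')\|\ge\langle z-z',x-x'\rangle\ge(1+\mu)\|N(x-x')\|^2 .$$
The same estimate holds for $h^*$, with $\nu$ in place of $\mu$. Therefore
$$\|N(Sz-Sz')\|\le\theta\|z-z'\|,\qquad\theta=\frac1{1+\mu}+\frac1{1+\nu}<1 .$$
By the contraction principle, each $\xi\in E$ determines a unique point $z=\omega(\xi)$ with $\Pi z=\xi$ and $Nz=NSz$. The map $\omega$ is Lipschitz, because $(1-\theta)\|N(\omega(\xi)-\omega(\xi'))\|\le2\|\xi-\xi'\|$. So is the map
$$F:E\to E,\qquad F(\xi)=\Pi S\omega(\xi)-\xi .$$

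One checks that $\operatorname{prox}_{g^b}=\operatorname{prox}_g-b$. Replacing $g$ by $g^b$ thus replaces $S$ by $S-b$ and leaves $\omega$ unchanged. The fixed points of $S-b$ are the points $\omega(\xi)$ with $F(\xi)=b$.

Let $Z_2$ be the image under $F$ of the set where $F$ is not differentiable or has a singular derivative. It is null, by Rademacher's theorem and the area formula (Evans and Gariepy, 1992). We put $Z=Z_1\cup Z_2$ and fix $b\notin Z$.

*Step 3: proof of 2.* Write $u=\operatorname{prox}_h\omega(\xi_0)$ with $F(\xi_0)=b$. The derivative $J=F'(\xi_0)$ exists and is invertible. Choose $\rho>0$ such that
$$\|J^{-1}(F(\xi_0+v)-b)-v\|\le\|v\|/2\qquad\text{for }v\in E,\ \|v\|\le\rho .$$
Let $\Sigma=\omega(E\cap B(\xi_0,\rho))$, a compact set. Proximal maps are nonexpansive, so Theorem 2.2 gives $\varepsilon_n\to0$.

Define $S_n$, $\omega_n$ and $F_n$ from $(g_n,h_n)$ as in Step 2. On $\Sigma$ we have $\|S_n-(S-b)\|\le\varepsilon_n$. For $\xi\in E\cap B(\xi_0,\rho)$, the contraction estimate for $S_n$ gives
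$$\|\omega_n(\xi)-\omega(\xi)\|\le\frac{\varepsilon_n}{1-\theta},\qquad\|F_n(\xi)-(F(\xi)-b)\|\le\frac{3\varepsilon_n}{1-\theta}.$$
With $\kappa_0=3\|J^{-1}\|/(1-\theta)$, it follows that
$$\|v-J^{-1}F_n(\xi_0+v)\|\le\|v\|/2+\kappa_0\varepsilon_n\qquad\text{for }v\in E,\ \|v\|\le\rho.$$
For large $n$, the map $v\mapsto v-J^{-1}F_n(\xi_0+v)$ sends this ball of $E$ into itself. Brouwer's theorem yields a zero $\xi_n$ of $F_n$, and the last inequality gives $\|\xi_n-\xi_0\|\le2\kappa_0\varepsilon_n$. The point $u_n=\operatorname{prox}_{h_n}\omega_n(\xi_n)$ is critical for $g_n-h_n$, and
$$\|u_n-u\|\le\frac{\varepsilon_n}{1-\theta}+\operatorname{Lip}(\omega)\|\xi_n-\xi_0\|+\varepsilon_n\le\kappa\varepsilon_n .$$

*Step 4: proof of 3.* Let $u_n\in\operatorname{Crit}(g^b,h)$ converge, with common subgradients $p_n$. The limit lies in $D^b$. By Step 1 and Theorem 4.4, applied to constant sequences, $(p_n)_n$ is bounded. The points $\xi_n=\Pi(u_n+p_n)$ thus form a bounded sequence in $F^{-1}(b)$. This set is closed and discrete in $E$, since $b\notin Z_2$. Hence $u_n=\operatorname{prox}_h\omega(\xi_n)$ takes finitely many values. ■

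**REMARK 4.8** The exceptional set is needed in both directions, already on $\mathbf R$ with $b=0$. If $g=h=0$, every point is critical, but $g_n(x)=x/n$ and $h_n=0$ have no critical point. If $g(x)=-\sqrt{-x}$ on $(-\infty,0]$, $g=+\infty$ elsewhere, and $h=\delta_{(-\infty,0]}$, then $0\in D$ is not critical, but $0\in\mathcal L(g,h)$.

Corollary 4.3 also shows that we can remove neither the restriction to $D^b$ nor, in infinite dimension, every restriction on the approximating sequences.

## 5. Algorithm

Let $H$ be a Hilbert space and $\lambda>0$. Consider the iteration
$$p_n\in\partial h_n(u_n),\qquad u_{n+1}=\operatorname{prox}_{\lambda g_n}(u_n+\lambda p_n).\tag{ALG}$$
Lemaire (1988) studied it for monotone approximations. Yassine et al. (2001, Theorem 5.1) treated Mosco-convergent ones, with $h_n\ge0$, strongly diagonal-coercive conjugates $h_n^*$, and convergent iterates. For inexact D.C. algorithms with a fixed pair $(g,h)$, see Khanh et al. (2026).

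**THEOREM 5.1** *Let $(g_n)_n$, $(h_n)_n$ epi-converge to $g$, $h$, and let $(u_n)_n$ be generated by (ALG). Assume that, along a subsequence, $u_n\to u$ and $u_{n+1}-u_n\to0$. If $u\in W$, then $u\in\operatorname{Crit}(g,h)$. In the setting of Theorem 4.7, every such point $u\in D^b$ belongs to $\operatorname{Crit}(g^b,h)$.*

**Proof.** We have $p_n+(u_n-u_{n+1})/\lambda\in\partial g_n(u_{n+1})$ and $p_n\in\partial h_n(u_n)$. So (3) holds, and Theorems 4.4 and 4.7 apply. ■

**REMARK 5.2** Every $u\in\mathcal L(g,h)$ is the limit of a run of (ALG) for some Mosco-convergent approximations. Indeed, take critical points $z_n\to u$, and translate both functions so that $z_n$ is moved to $u$. The constant sequence $u$ is then a run. By Corollary 4.3, in finite dimension $W$ cannot be enlarged by any non-critical point in Theorem 5.1.

## 6. Approximation of the solutions of semilinear elliptic problems

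Let $\Omega\subset\mathbf R^d$ be smooth, open and bounded, and let $\sigma\in L^2(\Omega)$. We write $\phi_n$ and $j_n$ for the Moreau–Yosida approximations, with parameter $1/n$, of convex functions $\phi$ and $j$. Recall that an increasing sequence in $\Gamma_0(X)$ Mosco-converges to its supremum when the latter is proper.

Our first application uses the joint nature of the conditions of Section 3. Let $\phi,j\in\Gamma_0(\mathbf R)$ be nonnegative and vanish at $0$. On $X=H_0^1(\Omega)$, put
$$g(u)=\int_\Omega\big(\tfrac12|\nabla u|^2+\phi(u)-\sigma u\big)\,dx,\qquad h(u)=\int_\Omega j(u)\,dx .$$

**THEOREM 6.1** *Assume that $\phi(-r)+j(r)\le c(1+r^2)$ for $r\ge0$. Let $u_n\in H^1_0(\Omega)$ be weak solutions of*
$$-\Delta u_n+\phi_n'(u_n)=j_n'(u_n)+\sigma .$$
*Then every strong limit point of $(u_n)_n$ in $H_0^1(\Omega)$ belongs to $\operatorname{Crit}(g,h)$.*

**Proof.** The functionals $g_n$, $h_n$ built from $\phi_n$, $j_n$ increase to $g$, $h$, and $u_n\in\operatorname{Crit}(g_n,h_n)$. Every $z\in X$ is the midpoint of $-2z^-\in\operatorname{dom}g$ and $2z^+\in\operatorname{dom}h$. By Proposition 3.3, $W=X$, and Theorem 4.1 applies. ■

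No growth condition is imposed on $\phi$ on $(0,+\infty)$, or on $j$ on $(-\infty,0)$. For $d\ge2$, $\phi=\delta_{(-\infty,1]}$ and $j=\delta_{[-1,+\infty)}$, both domains have empty interior. Neither $(g_n)_n$ nor $(h_n)_n$ is then uniformly bounded from above on any ball.

Our second application gives a converse for the elliptic problem of Yassine et al. (2001), when the nonlinearity is Lipschitz. Let $\beta(x,r)$ be measurable in $x$, nondecreasing and $L$-Lipschitz in $r$, with $L>0$ and $\beta(x,0)=0$. Put $j(x,r)=\int_0^r\beta(x,t)\,dt$. Let $\lambda_1$ be the first Dirichlet eigenvalue of $-\Delta$, and let $E$ be spanned by the eigenfunctions with eigenvalues at most $\max(L,\lambda_1)$.

**THEOREM 6.2** *For almost every $a\in E$, the solutions of*
$$-\Delta u=\beta(x,u)+\sigma+a,\qquad u\in H_0^1(\Omega),\tag{P}$$
*are isolated in $L^2(\Omega)$. Each of them is the $L^2$-limit of solutions $u_n\in H_0^1(\Omega)$, defined for all large $n$, of $-\Delta u_n=j_n'(x,u_n)+\sigma+a$. Conversely, every $L^2$-limit point of such solutions solves (P).*

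**Proof.** On $H=L^2(\Omega)$, let $g(u)=\int_\Omega(\frac12|\nabla u|^2-\sigma u)\,dx$ for $u\in H_0^1(\Omega)$, and $g=+\infty$ elsewhere. Let $h$ and $h_n$ be the integral functionals of $j$ and $j_n$.

Let $\mu>L$ be the first eigenvalue on $E^\perp$, and $\nu=1/L$. Expansion in eigenfunctions shows that $g-\frac\mu2\|N\cdot\|^2$ is convex. The gradients of $h$ and $h_n$ are $L$-Lipschitz, so $h^*$ and $h_n^*$ are $\nu$-strongly convex. Thus $(g,h)$ and all the pairs $(g^b,h_n)$ belong to $\mathcal F$, and $D^b=H$.

Up to a constant, $g^b=g-\langle a,\cdot\rangle$ with $a=\Delta b-b$, and $b\mapsto\Delta b-b$ is a linear bijection of $E$. The critical points of $g^b-h$ and $g^b-h_n$ are the solutions of the two equations. It remains to apply Theorem 4.7 with $g_n=g^b$. ■
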